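# An Unusual Suspect: Sampling Noise Provably Drives ReLU VAEs to Posterior Collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

Posterior collapse in variational autoencoders (VAEs) has been blamed on the KL term, on slow encoders, and on bad local minima inherited from deep autoencoders. For nonlinear decoders, existing theory describes collapsed solutions without showing that training reaches them. We prove that minibatch SGD does reach them, starting from ordinary He initialization, on every bounded data set of sufficiently high dimension. The decoder is a ReLU network of any depth with biases in its last two layers. The conclusion survives a learned decoder variance, KL warm-start, and arbitrary updates of the encoder's bounded features. With one hidden layer, a dimension polynomial in the width can suffice. The cause is the reparameterization noise, which silences the last hidden layer before the data can be learned. We also exhibit data and initial weights for which the VAE collapses completely while the matching deterministic autoencoder attains zero error.

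## 1 Introduction

A Gaussian VAE (Kingma and Welling, 2014; Rezende et al., 2014) combines a prior $p(z)=\mathcal N(0,I)$ on $\mathbb R^\kappa$, a decoder $p(x|z)=\mathcal N(\mu_x(z),\gamma I)$ on $\mathbb R^d$, and an encoder $q(z|x)=\mathcal N(\mu_z(x),\operatorname{diag}\sigma_z(x)^2)$. Let $\mathbb E_x$ denote the average over $n$ training points, and let $|\cdot|$ be the Euclidean norm. Training minimizes

$$\mathcal L=\frac R\gamma+d\log\gamma+K,\qquad R=\mathbb E_x\mathbb E_{q(z|x)}|x-\mu_x(z)|^2,\qquad K=\mathbb E_xK(x),\tag{1}$$

where $K(x)=2\,\mathbb{KL}[q(z|x)\|p(z)]=|\mu_z|^2+\sum_k(\sigma_{z,k}^2-1-\log\sigma_{z,k}^2)$. Put $\bar x=\mathbb E_xx$ and $\bar\gamma=\mathbb E_x|x-\bar x|^2/d$. *Complete posterior collapse* is the solution

$$q(z|x)=p(z),\qquad \mu_x(z)\equiv\bar x,\tag{2}$$

at which the best value of $\gamma$ is $\bar\gamma$.

Dai, Wang and Wipf (2020) showed that (2) can be a bad local minimum even when $\gamma$ is learned. Their example has two data points and a decoder with a built-in soft threshold. They went on to argue, with experimental support, that optimizers reach such solutions because the underlying deterministic autoencoder (AE) becomes hard to train when it is deep. On this view KL warm-start should be of little help.

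Their argument concerns optimization trajectories, while their proofs concern the loss surface. Does ordinary training of an ordinary network actually arrive at (2)? If so, must depth or the AE be responsible? We answer both questions for high-dimensional data. After Section 3 specifies the training procedures covered, our contributions are as follows.

- In Section 4 we show that SGD on a decoder with one hidden ReLU layer creates a soft threshold by itself and converges to (2).
- In Section 5 we prove the same for every depth. The result holds for every data set of sufficiently high dimension, however strong its principal components. At no iteration does the model do appreciably better than the constant $\bar x$.
- In Section 6 we show that the AE can succeed from the very weights at which the VAE fails. Switching off only the KL term during a long warm-start does not rescue the VAE, so the difference lies in the sampling noise.

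Section 7 summarizes the mechanism and the limits of the result. All proofs are in the appendices.

## 2 Recent Work on the Causes of Collapse

For affine decoders, collapse is governed by the data spectrum (Lucas et al., 2019; Wang and Ziyin, 2022; Doutsas and Figliuzzi, 2026). Training dynamics have also been analyzed in that setting (Koehler et al., 2022; Ichikawa and Hukushima, 2024). For unrestricted decoders, Li et al. (2025) find that (2) is locally stable when $\gamma$ exceeds the top eigenvalue of the data covariance, and Li (2026) extends this test to partial collapse. These nonlinear analyses are local.

Dynamical explanations have been less formal. Bowman et al. (2016) and Chen et al. (2017) suggest that a decoder learns to ignore codes that are initially uninformative. He et al. (2019) implicate a lagging encoder. Demisse (2026) assigns part of the blame to sampling noise, and obtains collapse under an assumed decay law for the reconstruction gradient. We know of no published proof that SGD takes a nonlinear VAE from a standard random initialization to (2).

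Our mechanism is a form of ReLU death. Narrow, deep networks can be dead at initialization (Lu et al., 2018). Death during training has been studied for single units, including the effect of small targets (Douglas and Yu, 2018; Arnekvist et al., 2020), and under label noise (Cornacchia et al., 2021). Holzmüller and Steinwart (2022) prove a different failure of gradient descent from He initialization. In our setting the inputs to the decoder have full support and are controlled by an encoder that is learning. The main difficulty is to show that this encoder never revives the dying units.

## 3 An Inventory of Countermeasures

Five remedies are commonly proposed:

(i) learning $\gamma$;

(ii) reweighting the KL term by a factor $\beta_t$, using a warm-start, cyclical, or adaptive schedule;

(iii) making the encoder's features richer or faster to train;

(iv) using a shallower decoder;

(v) using an architecture whose AE trains well.

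We set up a model broad enough to test all five.

**Networks.** The decoder has $L\ge1$ hidden layers, the last of width $N$:

$$\psi(z)=W_L\big(W_{L-1}\cdots(W_1z)_+\cdots\big)_+,\qquad h(z)=(\psi(z)+c)_+,\qquad \mu_x(z)=Ah(z)+b.\tag{3}$$

For $L=1$ we have $\psi(z)=W_1z$, and (3) is the usual one-hidden-layer network. The encoder places two linear heads on a feature vector $g(x)$:

$$\mu_z(x)=Vg(x),\qquad \sigma_z(x)=\varsigma(Sg(x)),$$

where the link $\varsigma$ acts coordinatewise.

**Training.** Collect $w=(W_1,\dots,W_L,c,A,b,V,S)$ and iterate

$$w_{t+1}=w_t-\eta_tG_t.\tag{4}$$

Here $G_t$ is the backpropagated gradient of $|x-\mu_x(\mu_z+\sigma_z\circ\varepsilon)|^2+\lambda_tK(x)$, averaged over a fresh minibatch of any size. Each sample consists of a uniformly chosen training point $x$ and an independent $\varepsilon\sim\mathcal N(0,I)$. The ReLU has derivative $0$ at $0$.

The step size $\eta_t$, the weight $\lambda_t$ and the feature map $g_t$ may be *any* functions of the history $\mathcal F_t$. A step of size $a_t$ on $R/\gamma_t+\beta_tK$ corresponds to $\eta_t=a_t/\gamma_t$ and $\lambda_t=\beta_t\gamma_t$. Thus (4) includes remedies (i)–(iii).

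**Standing assumptions.** Fix $M\ge2$ and $T\ge\max(n,d,3)$.

- **(S1)** We have $\kappa,N\le M$. Every training point satisfies $|x|^2\le d$ and $|g_t(x)|\le M$ for all $t$. The link is positive and $C^1$, with $\varsigma(0)=1$ and $0<\varsigma'\le M$.
- **(S2)** Initially $c=0$, $b=0$, and $A$ has independent $\mathcal N(0,2/N)$ entries (He et al., 2015).
- **(S3)** The schedules satisfy $\eta_t\ge0$, $0\le\lambda_t\le d$, and

$$\sum_t\eta_t=\infty,\qquad\sum_t\eta_t^2\le d^{-3},\qquad\sum_{t:\,\lambda_t<1/M}\eta_t\le T.$$

The last condition allows the KL term to be weakened or switched off for $T$ units of training time. Features are bounded whenever the encoder's last hidden layer uses tanh, a sigmoid, or normalization. One-hot features give every training point its own free posterior, as in Dai et al.

Three examples of links are the softplus $\log_2(1+e^y)$, the usual $e^y$ continued linearly above some cap, and $y+\sqrt{1+y^2}$. All three let $\sigma_z$ approach zero.

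We call the features *steady* if

$$\mathbb E\big[|g_{t+1}(x)-g_t(x)|^2\mid\mathcal F_t\big]\le\Gamma(w_t)\,\eta_t^2$$

for all $t$ and all training points, with $\Gamma$ locally bounded. The function $\Gamma$ may be arbitrarily large and may depend on $d$. Frozen features are steady, and so is a tanh layer trained by the same SGD. We use steadiness only to pass from a finite sum $\sum_t\eta_tK_t$ to the limit $K_t\to0$.

## 4 Insights from a Single Hidden Layer

**Proposition 1.** *There is an absolute constant $C$ with the following property. Assume (S1)–(S3), with $L=1$ and $\varsigma(y)=y+\sqrt{1+y^2}$. Let $W_1$ start with independent $\mathcal N(0,2/\kappa)$ entries, and let $\|V\|_F,\|S\|_F\le1/M$ initially. If $d\ge(M\log T)^C$, then with probability at least $1-4/M$,*

$$W_1\to0,\qquad \limsup_t\max_jc_j<0,\qquad b\to\bar x,\qquad\sum_t\eta_tK_t<\infty.$$

*If the features are steady, then also $K_t\to0$.*

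Each unit ends up computing $(u-\alpha)_+$ for some $\alpha>0$, with vanishing input weights. This is the one-sided form of the soft threshold in the example of Dai et al. They inserted the threshold by hand, whereas here training produces it.

The following sketch explains why. At initialization $A^\top A\approx DI$ with $D=2d/N$, while $A^\top x$ has size only about $\sqrt d$. The gradient of the squared error with respect to the pre-activations is therefore $2D(h+\xi)$, where the data enter only through a small remainder $\xi$. To first order, the network is being trained to output nothing.

Each bias $c_j$ then falls at rate about $2D\,\mathbb Eh_j$. A norm identity keeps $c$ bounded, so the mean activation, summed over the whole of training, is of order $1/d$. But $A$ learns only when units fire. It consequently moves by about $d^{-1/2}$ in total and never aligns with the data.

There is a gap in this argument. A unit that fires *weakly*, with $h_j$ no larger than $\xi_j$, is driven by the data. A deterministic encoder can keep its codes in that narrow window. A Gaussian code cannot stay there: we show that when a unit fires, it overshoots its threshold by a substantial amount on average.

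The overshoot does shrink as firing becomes rare, so this is not enough for infinite time. For rarely firing units we show instead that the data term nearly cancels across the training set. What remains is bounded by summable quantities, including the KL term.

## 5 Extending to Arbitrary Depth

### 5.1 From Standard Initialization to Complete Collapse

In a deep decoder the hidden layers can move far from their initial values, so we do not linearize them. We use only that $\psi$ remains positively homogeneous.

We also require that the last hidden layer is not dead from the outset. Call the initialization *$\nu$-alive*, for $\nu\in(0,1]$, if

$$\mathbb E_\varepsilon\,h_j\big(Vg+\varsigma(Sg)\circ\varepsilon\big)\ge\nu\qquad\text{for all }j\text{ and all }|g|\le M.$$

By compactness, this holds for some $\nu$ exactly when each $\psi_j$ is positive somewhere.

**Theorem 2.** *There are absolute constants $C_0,C_1,C_2$ with the following property. Assume (S1)–(S3). Suppose that the initial $W_1,\dots,W_L,V,S$ have Frobenius norms at most $M$ and are $\nu$-alive. They are otherwise arbitrary and may depend on $A$. Define*

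$$U=M^{C_0L}\sqrt{\log T},\qquad B=\max_{|y|\le U}\max\Big\{\varsigma(y),\frac1{\varsigma(y)},\frac1{\varsigma'(y)}\Big\},\qquad P=\frac{M^LB\log T}{\nu}.$$

*If $d\ge P^{C_1}$, then with probability at least $1-d^{-1/2}$ all of the following hold.*

*(a) At every iteration, $\bar\gamma-4d^{-1/2}\le R_t/d\le P^{C_2}\le d$.*

*(b) Once $\sum_{s<t}\eta_s\ge1/d$, every $c_j$ stays at or below $-P^{-C_2}$.*

*(c) The decoder mean converges to the constant $\bar x$, locally uniformly and in $L^2(p)$, and $R_t/d\to\bar\gamma$.*

*(d) We have $\sum_t\eta_t\lambda_tK_t\le P^{C_2}$ and $\sum_t\eta_tK_t<\infty$. If the features are steady, then $K_t\to0$, so the VAE converges to (2).*

Nothing is assumed about the structure of the data. The aliveness condition is typically met by He initialization.

**Corollary 3.** *Fix $\epsilon\in(0,1)$, one of the three links listed in Section 3, the bound $M$, and all dimensions other than $d$. Draw $W_1,\dots,W_L$ by He initialization, and draw $V,S$ from any fixed distribution. If $L\ge2$, suppose that $\kappa\ge CL^2\log(2N/\epsilon)$ and that the first $L-1$ hidden widths are at least $CL^8\log(2N/\epsilon)$, where $C$ is an absolute constant. Assume (S1)–(S3), with $T$ bounded by a fixed power of $d$. Then for all large $d$, conclusions (a)–(d) hold with probability at least $1-\epsilon$, for some $P=d^{o(1)}$.*

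### 5.2 Practical Implications

**The limit can be arbitrarily bad.** Take the two points $\pm(1,\dots,1)$, the $d$-dimensional version of the example of Dai et al., with one-hot features. If all hidden widths are at least two, the decoder can represent $z\mapsto z_1(1,\dots,1)$. Choose $\mu_{z,1}=\pm1$, $\sigma_{z,1}=s$ and $\gamma=s^2$. Then $\mathcal L=d+(d-1)\log s^2+O(1)$, which tends to $-\infty$ as $s\to0$. SGD nevertheless converges to (2), where $\mathcal L=d$.

**Spectral tests do not detect this failure.** In the same example the top covariance eigenvalue is $d$, while $\bar\gamma=1$. The criteria of Section 2 classify (2) as highly unstable. They allow perturbations of the decoder that silent units cannot supply.

**Learning $\gamma$ does not help.** Suppose $\bar\gamma\ge2/M$ and use the optimal value $\gamma_t=R_t/d$. Apply the theorem to this rule clipped to $[1/M,d]$. By (a) the clipping never acts, so the conclusions hold for the unclipped rule, and $\gamma_t\to\bar\gamma$.

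**Neither do KL warm-start or better features.** Conclusion (a) holds even while $\lambda_t=0$. In Proposition 1 this period may last for a training time $T=\exp(d^{\Omega(1)})$. This confirms, in our setting, the doubts of Dai et al. about warm-start. Moreover, the bounded features $g_t$ may be chosen at each step with full knowledge of the data and the decoder.

## 6 Assessing the Deterministic Autoencoder

It remains to test remedy (v). Fix the features $g$ and remove both the noise and the KL term. This leaves

$$R^{ae}=\mathbb E_x|x-\mu_x(Vg(x))|^2.$$

We train all decoder parameters and $V$ by gradient flow, the small-step limit of (4). At kinks, the gradient means an element of the Clarke subdifferential.

**Proposition 4.** *Let the training points be centered and affinely independent, and let $\ell_{\min}$ be the smallest nonzero eigenvalue of their covariance. Fix $W_1,\dots,W_L$ and $\bar V$ so that the vectors $\psi(\bar Vg(x))_+$ are not all equal. Initialize as in (S2), with $V=\alpha\bar V$. With probability $1/2$ over $A$, for all sufficiently small $\alpha>0$, every gradient flow trajectory satisfies*

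$$\lim_{t\to\infty}R^{ae}\le d\bar\gamma-\ell_{\min}.$$

*In particular, $R^{ae}\to0$ when $n=2$.*

If a fixed data set is upsampled by repeating coordinates, then $\ell_{\min}$ is a fixed fraction of the total variance $d\bar\gamma$. The AE therefore explains a share of the variance that does not vanish with $d$.

When each $\psi_j$ is positive somewhere, Theorem 2 applies to these same initial weights, with one value of $\nu$ for all $\alpha\in[0,1]$. So for large $d$, with probability close to $1/2$, the VAE collapses completely on the points $\pm(1,\dots,1)$ while the AE reconstructs them perfectly.

## 7 Discussion

We have established the following route to posterior collapse.

1. With many outputs, a He-initialized decoder turns sampling noise into an error that dominates the gradient of its hidden layers.
2. SGD suppresses this error, and in doing so drives the last hidden biases negative. This creates soft thresholds.
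3. A Gaussian code cannot hold a unit just above its threshold, so the units keep being pushed toward silence. Their total activity is too small to train the output layer.
4. The decoder becomes constant, and the KL term then returns the encoder to the prior.

This supports the claim of Dai et al. that optimization can cause collapse despite a learned $\gamma$ and a warm-start. It also shows that neither depth nor a failing AE is necessary.

The result has clear limits. It concerns plain SGD with a dense output layer and fan-in scaling, so it does not explain the depth experiments of Dai et al., which use Adam. The exponents are large, and $1/\nu$ may be exponential in the size of the architecture. For $L\ge2$, the proof needs the first $L-1$ hidden layers to be free of biases. Finally, the mechanism suggests remedies that our assumptions exclude, such as a small initial output layer or an initial $\sigma_z$ that shrinks with $d$. We have not proved that these succeed.

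## Appendix A. Proof of Theorem 2

### A.1 Conventions

The symbol $\Pi$ stands for a fixed power of $P$ that may change from line to line. Its exponent may depend on $C_0$, which is fixed in A.4. The letters $C$ and $C'$ denote absolute constants that do not depend on $C_0$. We choose $C_1$ last, so large that each of the finitely many quantities $\Pi$ is at most $d^{1/100}$. Note that $L,U\le\Pi$. Set

$$D=2d/N,\qquad\tau=d^{-1/4},\qquad\zeta=d^{-1/5}.$$

Let $A_0$ be the initial output matrix, and let $r=\sqrt N+\sqrt{6\log T}$. By standard Gaussian bounds, the singular values of $A_0/\sqrt D$ lie within $r/\sqrt d$ of $1$, except with probability $2T^{-3}$. For each training point, $|A_0^\top x|\le r\sqrt D$ except with probability $T^{-3}$. We condition on all these bounds, which hold together with probability at least $1-3d^{-2}$.

Let $\Lambda$ be the segment from $0$ to $\bar x$. Call $w$ *regular* if

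$$\|W_l\|_F,\ |c|\le2M,\qquad\|V\|_F^2+\|S\|_F^2\le(U/M)^2,\qquad\|A-A_0\|_F,\ \operatorname{dist}(b,\Lambda)\le1.\tag{5}$$

At a regular point we have $\|A\|\le2\sqrt D$ and $|b|\le2\sqrt d$. Moreover, for every training point,

$$\|A^\top A/D-I\|\le\tau,\qquad|A^\top(x-b)|\le\tau D,\qquad|A^\top(x-\bar x)|\le\tau D.\tag{6}$$

Write $\mu=Vg(x)$, $y=Sg(x)$, $\sigma=\varsigma(y)$ and $z=\mu+\sigma\circ\varepsilon$. Call a Gaussian $\mathcal N(\mu,\operatorname{diag}\sigma^2)$ *admissible* if $|\mu|\le U$ and $\sigma\in[1/B,B]^\kappa$. The prior is admissible. At a regular point $|y|\le U$, and every posterior is admissible. Since $\log\sigma_k\le\sigma_k-1$,

$$|\mu|^2+|\sigma-\mathbf 1|^2\le K(x)\le\Pi,\qquad|\mu|+|y|\le2B\sqrt{K(x)}.\tag{7}$$

### A.2 One unit with a Gaussian input

Consider one unit $h=(\psi+c)_+$, where $\psi$ is positively homogeneous and $\Pi$-Lipschitz. Suppose $c\le-\delta$, where $\delta\ge1/\Pi$ is the number defined in Step 2 of A.4. That definition does not use this subsection.

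Let $\mathcal A=\{h>0\}$, with indicator $\chi$. For an admissible $q$, put

$$f=q(\mathcal A),\qquad m=\mathbb E_qh,\qquad\varrho_q=1+\log(1/f),\qquad K_q=2\,\mathbb{KL}[q\|p].$$

Let $f^0=p(\mathcal A)$. We assume that $\mathcal A$ is nonempty, since a unit that never fires contributes nothing below.

**Lemma 5.**

*(i) We have $f\le\Pi\varrho_qm$. Also $\varrho_{q'}\le\Pi\varrho_q$ for every admissible $q'$.*

*(ii) If $f\ge T^{-48}$, then $\mathbb E[\chi(1+|\varepsilon|)]\le\Pi m$ and $\mathbb E[h(1+|\varepsilon|)]\le C\sqrt{M\log T}\,m$.*

*(iii) If $f<T^{-48}$, then $\sqrt s\,\mathbb E[(\chi+h)(1+|\varepsilon|)]\le T^{-5}(m+s)$ for all $s\ge0$.*

*(iv) If $f,f^0<T^{-48}$, then $|f-f^0|\le T^{-5}(m+K_q)$.*

*Proof.* Let $v\ge0$ be a function of $\varepsilon$ with $\mathbb Ev=1$. By the Jensen and Cauchy–Schwarz inequalities,

$$\exp\big(\mathbb E[v|\varepsilon|^2]/8\big)\le\mathbb E\big[ve^{|\varepsilon|^2/8}\big]\le(\mathbb Ev^2)^{1/2}\,2^{\kappa/4}.$$

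Hence

$$\mathbb E[v|\varepsilon|^2]\le2\kappa+4\log\mathbb Ev^2.\tag{8}$$

Taking $v=\chi/f$ gives $\mathbb E_q[1+|z|^2\mid\mathcal A]\le\Pi\varrho_q$.

(i) We dilate $\mathcal A$, a device familiar from bounds on Gaussian perimeter (Nazarov, 2003). Let $t\in[1,2]$. For $z\in\mathcal A$, homogeneity gives $h(tz)\ge(t-1)\delta$. For every $z$, we have $\log q(z)-\log q(tz)\le(t-1)\Pi(1+|z|^2)$. A change of variables and Jensen's inequality now give

$$m=t^\kappa\int h(tz)q(tz)\,dz\ge(t-1)\delta\int_{\mathcal A}q(tz)\,dz\ge(t-1)\,\delta f\,e^{-(t-1)\Pi\varrho_q}.$$

Choosing $t-1=1/(\Pi\varrho_q)$ proves the first claim.

Next, $|\log(q'/q)|\le\Pi(1+|z|^2)$. So Jensen's inequality gives $q'(\mathcal A)=f\,\mathbb E_q[q'/q\mid\mathcal A]\ge fe^{-\Pi\varrho_q}$, which proves the second claim.

(ii) Here $\varrho_q\le49\log T$, so (i) gives $f\le\Pi m$. Together with (8) for $v=\chi/f$, this yields the first bound. We also have $m\ge T^{-49}$ and $\mathbb Eh^2\le\Pi\le T$. Thus (8) for $v=h/m$ gives $\mathbb E[h|\varepsilon|]\le m\sqrt{2\kappa+396\log T}$.

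(iii) By (i) and the boundedness of $f^{1/4}\varrho_q$, we have $f^{3/2}\le\Pi f^{1/4}m$. Therefore

$$f^{3/4}\sqrt s\le\Pi f^{1/8}\sqrt{ms}\le\Pi T^{-6}(m+s).\tag{9}$$

Hölder's inequality gives $\mathbb E[(\chi+h)(1+|\varepsilon|)]\le\Pi f^{3/4}$, and the claim follows.

(iv) If $\sqrt{K_q}\ge1/(200\kappa)$, then $|f-f^0|\le T^{-48}\le T^{-5}K_q$. Otherwise consider

$$Y=\log\frac{p(z)}{q(z)}=\sum_k\Big[\log\sigma_k-\tfrac12\mu_k^2-\mu_k\sigma_k\varepsilon_k+\tfrac12(1-\sigma_k^2)\varepsilon_k^2\Big].$$

The first inequality in (7) gives $|Y|\le4\sqrt{K_q}\,(\kappa+|\varepsilon|^2)\le(1+|\varepsilon|^2/\kappa)/50$. Consequently

$$\|e^Y-1\|_{L^4}\le\|Y\|_{L^8}\,\|e^{|Y|}\|_{L^8}\le C\kappa\sqrt{K_q}.$$

So $|f^0-f|=|\mathbb E[\chi(e^Y-1)]|\le C\kappa f^{3/4}\sqrt{K_q}$, and (9) completes the proof. ∎

### A.3 Mean drifts

Let $\bar G$ be the mean of $G$ over the minibatch. For a function $F(w)$, define its drift as $\dot F=-\langle\nabla F,\bar G\rangle$. Below, $\mathbb E$ averages over both $x$ and $\varepsilon$. Put

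$$\bar m_j=\mathbb Eh_j,\qquad H_1=\sum_j\bar m_j,\qquad H_2=\mathbb E|h|^2.$$

We track the functions

$$F_l=\|W_l\|_F^2+|c|^2,\qquad F_e=\|V\|_F^2+\|S\|_F^2,\qquad Z=|b-\bar x|^2/d,\qquad F_b=\operatorname{dist}(b,\Lambda)^2.$$

Let $\chi\in\{0,1\}^N$ mark the active units of the last hidden layer. The gradient of the squared error with respect to $\psi+c$ equals $2D(h+\xi)$, where

$$\xi=\chi\circ\big[(A^\top A/D-I)h+A^\top(b-x)/D\big].$$

At a regular point, (6) gives

$$|\xi|\le\tau|h|+\tau\,\mathbf 1\{\chi\ne0\}.\tag{10}$$

The backpropagated Jacobian $J$ of $\psi$ has norm at most $(2M)^L\le M^{2L}$. The chain rule and $\lambda\le d$ then give, at every regular point,

$$\mathbb E|G|^2\le\Pi d^2.\tag{11}$$

**Lemma 6.** *At a regular point,*

$$\dot F_l\le-2DH_2+4\tau DH_1,\qquad\dot Z\le-4Z+\Pi H_1,\tag{12}$$

$$\|\bar G_A\|_F\le\Pi\sqrt d\,(H_1+H_2),\qquad\dot F_b\le\Pi\sqrt d\,H_1.\tag{13}$$

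*If in addition $c_j\le-\delta$ for all $j$, then*

$$|\dot c_j+2D\bar m_j|\le\zeta DH_1+T^{-2}(K+Z),\tag{14}$$

$$\dot F_e\le-\frac{\lambda K}{MB}+M^{C'L}U\sqrt{\log T}\,DH_1+T^{-2}K.\tag{15}$$

*Proof.* With the activation patterns frozen, $\psi$ is linear in each $W_l$. This is the homogeneity identity used by Du et al. (2018). The vector $h+\xi$ is supported on the active units, where $\psi+c=h$. Therefore

$$\dot F_l=-4D\,\mathbb E[(h+\xi)\cdot(\psi+c)]=-4D\,\mathbb E[(h+\xi)\cdot h],$$

and (10) gives the first bound in (12).

The other bounds in (12) and (13) follow from

$$\bar G_b=2(b-\bar x)+2A\,\mathbb Eh,\qquad\bar G_A=2\,\mathbb E[(Ah+b-x)h^\top].$$

For $F_b$ we also use $\langle\nabla F_b,b-\bar x\rangle\ge0$, which holds because $F_b$ is convex and is minimized at $\bar x$.

*Proof of (14).* We have $\dot c_j=-2D(\bar m_j+\mathbb E\xi_j)$. Let $a_j$ be the $j$th column of $A$. Let $f_j(x)$, $m_j(x)$ and $f_j^0$ be the quantities of Lemma 5 for unit $j$ and posterior $q(z|x)$. Then $|\mathbb E\xi_j|\le\tau H_1+|Q_j|$, where

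$$Q_j=\mathbb E_x\big[f_j(x)\,a_j\cdot(b-x)\big]/D.$$

Suppose first that $f_j^0$ or some $f_j(x)$ is at least $T^{-48}$. The two parts of Lemma 5(i) then give $f_j(x)\le\Pi m_j(x)$ for *every* $x$. By (6), $|Q_j|\le\tau\Pi\bar m_j$.

Otherwise all these probabilities are below $T^{-48}$. Since $\mathbb E_x(x-\bar x)=0$,

$$DQ_j=a_j\cdot(b-\bar x)\,\mathbb E_xf_j(x)-\mathbb E_x\big[(f_j(x)-f_j^0)\,a_j\cdot(x-\bar x)\big].$$

Lemma 5(iii) with $s=Z$, together with Lemma 5(iv), gives

$$|Q_j|\le\Pi\sqrt Z\,\mathbb E_xf_j(x)+\tau\,\mathbb E_x|f_j(x)-f_j^0|\le\Pi T^{-5}(\bar m_j+Z+K).$$

Both cases imply (14), because $\tau\Pi\le\zeta$ and $D\le2T$.

*Proof of (15).* For one sample, $\langle V,G_V\rangle+\langle S,G_S\rangle$ equals

$$2D\,(h+\xi)\cdot J\big(\mu+y\circ\varsigma'(y)\circ\varepsilon\big)+2\lambda\Big[|\mu|^2+\sum_ky_k\,\varsigma'(y_k)(\sigma_k-\sigma_k^{-1})\Big].$$

By convexity, $\sigma_k^2-1-\log\sigma_k^2\le2(\sigma_k-1)(\sigma_k-\sigma_k^{-1})$. The numbers $y_k$ and $\sigma_k-1$ have the same sign, and $|\sigma_k-1|\le M|y_k|\le MB\,|y_k|\,\varsigma'(y_k)$. So the second term is at least $\lambda K(x)/(MB)$.

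By (10), the first term has absolute value at most

$$2DM^{2L+1}\sum_j(|\mu|+|y|)(2h_j+\tau\chi_j)(1+|\varepsilon|).$$

We average each summand over $\varepsilon$.

- If $f_j(x)\ge T^{-48}$, use $|\mu|+|y|\le2U$, Lemma 5(ii), and $\tau\Pi\le1$. The average is at most $CU\sqrt{M\log T}\,m_j(x)$.
- Otherwise use (7) and Lemma 5(iii) with $s=K(x)$. The average is at most $\Pi T^{-5}(m_j(x)+K(x))$.

Summing over $j$ and averaging over $x$ proves (15), with $C'$ independent of $C_0$. ∎

### A.4 The trajectory

Fix $C_0=C'+6$. Let $t^\circ$ be the first time at which $w_t$ is not regular.

**Step 1: minibatch noise.** Each function $F\in\{F_1,\dots,F_L,F_e,Z,F_b\}$ has a $2$-Lipschitz gradient, whose norm at regular points is at most $\Pi$. Thus

$$\big|F(w_{s+1})-F(w_s)-\eta_s\dot F_s+\eta_s\langle\nabla F(w_s),G_s-\bar G_s\rangle\big|\le\eta_s^2|G_s|^2.$$

By (11) and (S3), $\mathbb E\sum_{s<t^\circ}\eta_s^2|G_s|^2\le\Pi/d$. Apply Markov's inequality to this sum, and Doob's $L^2$ inequality to the stopped martingales. Outside an event of probability $\Pi/(d\zeta^2)=\Pi d^{-3/5}$, we obtain for all finite $t\le t^\circ$ and all these $F$,

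$$\Big|w_t-w_0+\sum_{s<t}\eta_s\bar G_s\Big|\le\zeta,\qquad\Big|F(w_t)-F(w_0)-\sum_{s<t}\eta_s\dot F_s\Big|\le\zeta.\tag{16}$$

In addition, $\sum_{s<t^\circ}\eta_s(G_s-\bar G_s)$ converges almost surely. The total failure probability, including that of A.1, is at most $d^{-1/2}$. We work on the remaining event.

**Step 2: the biases become negative.** On the convex set (5), the map $w\mapsto\mathbb E_\varepsilon h_j(Vg+\varsigma(Sg)\circ\varepsilon)$ is $\Pi$-Lipschitz for every $|g|\le M$. Let $\Pi_0\ge N$ be a fixed power of $P$ that bounds this Lipschitz constant, $H_1$, and $|\bar G|/D$ at regular points. Define

$$\rho=\frac{\nu}{20\Pi_0^2},\qquad\delta=\frac{\rho\nu}3,\qquad t_1=\min\Big\{t:\ D\sum_{s<t}\eta_s\ge\rho\Big\}.$$

Since $D\eta_s\le2d^{-1/2}\le\rho$, we have $D\sum_{s<t_1}\eta_s\le2\rho$. For $t\le\min(t_1,t^\circ)$, (16) gives

$$|w_t-w_0|\le2\rho\Pi_0+\zeta\le\frac{\nu}{4\Pi_0}\le\frac14.\tag{17}$$

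Such a point is regular, so $t^\circ>t_1$.

Up to time $t_1$, aliveness and (17) give $\bar m_j\ge3\nu/4$. Also (10) gives $|\mathbb E\xi_j|\le\tau(\Pi_0+1)\le\nu/4$. Hence $\dot c_j\le-D\nu$, and

$$c_j(t_1)\le-\rho\nu+\zeta\le-2\delta.$$

**Step 3: they stay negative.** Let $t^*$ be the first time after $t_1$ at which $w_t$ is not regular or some $c_j>-\delta$. Fix a finite $t\in(t_1,t^*]$. All sums in this step run over $t_1\le s<t$, where the whole of Lemma 6 applies. Define

$$\Theta=D\sum\eta_sH_{1,s}.$$

Summing (12), and using (16) and (17), gives

$$F_l(w_t)+2D\sum\eta_sH_{2,s}\le2M^2+4\tau\Theta,\qquad\sum\eta_sZ_s\le\Pi(1+\Theta).\tag{18}$$

Summing (15) gives

$$F_e(w_t)+\frac1{MB}\sum\eta_s\lambda_sK_s\le4M^2+M^{C'L}U\sqrt{\log T}\,\Theta+T^{-2}\sum\eta_sK_s.\tag{19}$$

By (S3) and (7), $\sum\eta_sK_s\le\Pi T+M\sum\eta_s\lambda_sK_s$. Inserting (19) and absorbing its last term yields

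$$\sum\eta_sK_s\le\Pi(T+\Theta).\tag{20}$$

We can now sum (14):

$$\Big|c_j(t)-c_j(t_1)+2D\sum\eta_s\bar m_{j,s}\Big|\le\zeta\Theta+\Pi T^{-2}(T+\Theta)+2\zeta\le3\zeta(1+\Theta).\tag{21}$$

Add these inequalities over $j$, and use $c_j(t_1)<0$ and (18). The result is

$$2\Theta\le\sqrt N\,|c(t)|+3N\zeta(1+\Theta)\le\sqrt{M(2M^2+4\tau\Theta)}+3M\zeta(1+\Theta).$$

If $\Theta>M^2$, the right side would be at most $M^2+\Theta/2<2\Theta$. Therefore

$$\Theta\le M^2.\tag{22}$$

This bound restores every required condition at time $t$:

- By (18), $F_l(w_t)\le4M^2$.
- By (19) and (20), $F_e(w_t)\le5M^2+M^{C'L+2}U\sqrt{\log T}$. This is at most $(U/M)^2$, since $C_0=C'+6$.
- By (13) and (16)–(18), both $\|A_t-A_0\|_F$ and $F_b(w_t)$ are at most $\frac14+\Pi d^{-1/2}+2\zeta\le1$.
- By (21), $c_j(t)\le-2\delta+3\zeta(1+M^2)\le-\delta$.

Hence $t^*=\infty$, and (18)–(22) hold for all $t$.

### A.5 The conclusions

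At every regular point, (6) gives

$$R\ge\mathbb E_x|x-b|^2+D\,\mathbb E\big[\tfrac12|h|^2-2\tau|h|\big]\ge d\bar\gamma-2\tau^2D.$$

We also have $R\le\Pi d$. This proves (a). Part (b) follows because $\rho/D\le1/d$.

The sums in (d) are controlled by (19), (20) and (22), since the steps before $t_1$ contribute at most $\Pi$. By (18) and (22), $\sum_t\eta_tZ_t$ and $\sum_t\eta_tH_{1,t}$ are also finite.

To obtain limits we use a standard argument (compare Bertsekas and Tsitsiklis, 2000). Suppose that a bounded sequence satisfies $v_{t+1}-v_t=\eta_tu_t+e_t$, where $u_t$ is bounded and $\sum_te_t$ converges. Let $F\ge0$ be continuous, with $\sum_t\eta_tF(v_t)<\infty$. Then $F(v_t)\to0$.

Indeed, suppose that $F(v_t)\ge2a>0$ infinitely often. By uniform continuity there is an $r>0$ such that, for every large such $t$, we have $F(v_s)\ge a$ for all $s\ge t$ with $\sum_{t\le k<s}\eta_k\le r$. Since $\sum_t\eta_t=\infty$, every tail of the series is then at least $ar$, a contradiction.

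Apply this with $v_t=w_t$. The choice $F=Z$ gives $b\to\bar x$. Next take $F(w)$ to be the minimum of $\sum_j\mathbb E_qh_j$ over admissible $q$. This function is continuous, is at most $H_1$, and vanishes only if $h\equiv0$. So $h\equiv0$ at every limit point of $w_t$. By compactness, $h\to0$ locally uniformly, and $\mathbb E_q|h|^2\to0$ uniformly over admissible $q$. This proves (c).

Finally, suppose that the features are steady. Each increment of $g_t(x)$ is then an $O(\eta_t)$ conditional mean plus a martingale difference. The conditional variances are summable, so the martingale converges almost surely. Append the vectors $g_t(x)$ to $v_t$ and take $F=K$. This gives $K_t\to0$. ∎

## Appendix B. Proofs of Proposition 1 and Corollary 3

**Proposition 1.** Since $\mathbb E\|W_1\|_F^2=2N$, we have $\|W_1\|_F\le M$ except with probability $2/M$. By considering its first entry, a given row has norm below $M^{-3}$ with probability at most $M^{-3}\sqrt\kappa$. So all rows have norm at least $M^{-3}$, except with probability $1/M$.

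Initially, for every $|g|\le M$, we have $|\mu|\le1$ and $\sigma_k\ge\varsigma(-1)>0.4$. Hence

$$\mathbb E_\varepsilon h_j\ge M^{-3}\,\mathbb E(0.4\,\varepsilon_1-1)_+,$$

which supplies $\nu\ge M^{-3}/C$. For this link $B\le CU^2$, so $P$ is at most a fixed power of $M\log T$. Theorem 2 therefore applies. At a limit point, $(W_1z+c)_+\equiv0$ forces $W_1=0$. ∎

**Corollary 3.** We first show that every $\psi_j$ is positive somewhere, except with probability $\epsilon/4$. This holds almost surely for $L=1$, so let $L\ge2$.

Put $k_0=\lceil\exp(C_3L^2\log(2N/\epsilon))\rceil$ for a large absolute constant $C_3$. The lower bound on $\kappa$ allows us to choose $k_0$ unit vectors in $\mathbb R^\kappa$ with pairwise inner products at most $1/2$.

Consider two nonzero vectors at angle $\theta$ entering a Gaussian ReLU layer of width $N'$. By Bernstein's inequality, except with probability $C\exp(-N't^2/C)$, their images are nonzero and have cosine within $t\in(0,1)$ of

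$$k(\cos\theta)=\cos\theta+\frac{\sin\theta-\theta\cos\theta}{\pi}$$

(Cho and Saul, 2009; Daniely et al., 2016). The function $k$ is increasing. On $[0,\pi/2]$ we have $\sin\theta-\theta\cos\theta\le\theta^3/3$ and $1-\cos\theta\ge4\theta^2/\pi^2$. These give $k(1-s)\le1-s+s^{3/2}/2$ for $s\in[0,1]$.

Take $t=(L+2)^{-3}/2$, and note that $a^{-2}-a^{-3}\ge(a+1)^{-2}$ for $a\ge2$. By induction, all pairwise cosines after $l$ layers are at most $1-(l+2)^{-2}$. The width assumption makes the total failure probability over pairs and layers at most $\epsilon/8$.

Condition on the first $L-1$ layers, and put $s=(L+1)^{-2}$. The values of $\psi_j$ at our $k_0$ points are centered Gaussians with correlations at most $1-s$. Compare them, by Slepian's inequality, with $\sqrt{1-s}\,\varepsilon_0+\sqrt s\,\varepsilon_i$ for independent standard Gaussians $\varepsilon_i$. For any $a>0$, the probability that none of the values is positive is at most

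$$e^{-a^2/2}+\Phi(a/\sqrt s)^{k_0},$$

where $\Phi$ is the standard normal distribution function. With $a^2=2\log(16N/\epsilon)$ and $C_3$ large, this is at most $\epsilon/(8N)$. A union bound over $j$ proves the claim.

Now enlarge $M$, independently of $d$, so that the initial norm bounds fail with probability at most $\epsilon/4$. This preserves (S1)–(S3). Then choose $\nu>0$, also independently of $d$, so that $\nu$-aliveness fails with probability at most $\epsilon/2$. For each listed link, $B\le Ce^{U}=\exp(O(\sqrt{\log d}))$. Thus $P=d^{o(1)}$, and Theorem 2 applies for all large $d$. ∎

## Appendix C. Proof of Proposition 4

Let $X\in\mathbb R^{d\times n}$ hold the data, so that $\ker X$ is spanned by $\mathbf 1$. Let $\bar H$ have columns $\psi(\bar Vg(x))_+$. Since the biases start at zero, homogeneity gives

$$R^{ae}(0)=d\bar\gamma-\frac{2\alpha}n\langle A,X\bar H^\top\rangle+\frac{\alpha^2}n\|A\bar H\|_F^2.$$

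Some row of $\bar H$ is nonconstant, so $X\bar H^\top\ne0$. The inner product is therefore a nondegenerate centered Gaussian, and it is positive with probability $1/2$. In that event $R^{ae}(0)<d\bar\gamma$ for all small $\alpha$.

We use the following chain rule. For a locally Lipschitz semialgebraic function $F$, every absolutely continuous solution of $\dot w\in-\partial F(w)$ satisfies $\frac d{dt}F(w)=-|\dot w|^2$ almost everywhere (Davis et al., 2020).

It follows that $R^{ae}$ is nonincreasing and $\int_0^\infty|\dot w|^2\,dt<\infty$. By Cauchy–Schwarz, $|w(t)|^2=O(1+t)$. We can also choose times $t_k\to\infty$, at which the inclusion holds, with $t_k|\dot w(t_k)|^2\to0$. Along them, $|\dot w|\,|w|\to0$.

Let $Y$ be the $d\times n$ matrix of reconstructions. The loss has continuous partial derivatives in $A$ and $b$, so $\dot A$ and $\dot b$ are ordinary negative gradients. This gives

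$$(X-Y)\mathbf 1=\tfrac n2\,\dot b,\qquad(X-Y)Y^\top=\tfrac n2\big(\dot AA^\top+\dot b\,b^\top\big).$$

The matrices $Y(t_k)$ are bounded, and any limit point $Y$ satisfies $Y\mathbf 1=0$ and $(X-Y)Y^\top=0$. Thus $Y=XQ$, where $Q$ is the orthogonal projector onto the row space of $Y$.

This row space is orthogonal to $\mathbf 1$. It is nonzero, because the limiting error is below $d\bar\gamma$. Hence

$$\lim_{t\to\infty}R^{ae}=d\bar\gamma-\tfrac1n\|XQ\|_F^2\le d\bar\gamma-\ell_{\min}.$$

For $n=2$ the covariance has rank one, so $\ell_{\min}=d\bar\gamma$. ∎
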